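# Optimal Oracle Complexity of Finite Differences for Approximate Stationarity of Order Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the oracle complexity of finding ϵ-approximate stationary points of any fixed order $q\ge3$, for a function of $n$ variables that is bounded below and has a Lipschitz continuous $q$-th derivative. Stationarity is measured by the decrease of the Taylor polynomial on a ball whose radius is a fixed multiple of ϵ. If the oracle returns exact derivatives up to order $p\le q$, a deterministic finite-difference method with globally solved subproblems needs $\mathcal O(n^{q-p}\epsilon^{-(q+1)})$ calls. We prove a matching lower bound for all randomized methods, provided that ϵ is small and $n$ exceeds a constant multiple of $\log^2(1/\epsilon)$. In this range, third-order stationarity costs $\Theta(n^2\epsilon^{-4})$ gradient evaluations. This remains true when the gradient and the Hessian are also Lipschitz continuous, although the cost of second-order stationarity is then only polylogarithmic in $n$. The proof rests on a lower bound for locating a planted rank-one tensor by adaptive linear measurements.

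**Keywords** Nonconvex Optimization · Degenerate Saddle Points · Finite Differences · Lower Complexity Bounds

## 1 Introduction

The Cubic Regularization of Newton's Method [16] can be implemented with Hessians built from differences of gradients [6]. Grapiglia, Gonçalves and Silva [10] gave such an implementation that reaches an $(\epsilon_g,\epsilon_H)$-approximate second-order stationary point within $\mathcal O(n\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ function and gradient evaluations. The factor $n$ is the cost of one finite-difference Hessian, and much of it can be avoided. For first-order stationarity, reusing Hessians lowers it to $n^{1/2}$ [8] and, up to logarithms, to $n^{1/3}$ [1]; see [20] for lower bounds. If the gradient is also Lipschitz continuous, randomized methods reach second-order stationarity with only polylogarithmic dependence on $n$ [12].

Second-order conditions do not exclude degenerate saddle points. For example, the method of [10] is observed there to escape the three saddle points of $\sum_{i=1}^2(x_i^4/4-5x_i^3/3)$. The Hessian is positive semidefinite at all three, so second-order theory does not guarantee this behavior. Methods with third-order guarantees were proposed by Anandkumar and Ge [2] and by Zhu, Han and Jiang [21], using third derivatives. For an arbitrary order $q$, Cartis, Gould and Toint [7] introduced conditions of the form

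$$\phi_f(x,r):=f(x)-\min_{\|s\|\le r}\Omega_x(s)\le\epsilon r^q,\tag{1}$$

where $\Omega_x$ is the Taylor polynomial of degree $q$ at $x$. Their method needs $\mathcal O(\epsilon^{-(q+1)})$ evaluations of the first $q$ derivatives, with radii bounded below by a multiple of ϵ. Replacing these derivatives by differences of gradients multiplies the cost by $n^{q-1}$. The results for orders one and two suggest that reuse or randomization should remove much of this factor.

In this paper, we show that no power of $n$ can be removed. Let $q\ge3$, let $L$ be the Lipschitz constant of the $q$-th derivative, and let $\Delta$ bound the initial optimality gap. Take $r$ to be a fixed fraction of $\epsilon/L$. With exact derivatives up to order $p\le q$, the randomized oracle complexity of (1) is

$$\Theta\left(n^{q-p}\mathcal N\right),\qquad \mathcal N:=\Delta L^q\epsilon^{-(q+1)},\tag{2}$$

whenever $\mathcal N$ and $n/\log^2\mathcal N$ exceed a constant. Thus third-order stationarity costs $\Theta(n^3\mathcal N)$ function values, $\Theta(n^2\mathcal N)$ gradients or $\Theta(n\mathcal N)$ Hessians. Only oracle calls are counted.

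The upper bound is a simple finite-difference version of high-order regularization [4], in the spirit of [9,10]. Our contribution is the lower bound, which also covers Hessian-vector and tensor-vector products. We know of no earlier lower bound that captures the dependence on $n$ for stationarity of order three or more.

The proof has two parts. First, we hide the descent directions at a degenerate saddle point in the spiked tensor model of Montanari and Richard [15]. We show that finding them requires a number of linear measurements proportional to the number of entries of the tensor. Adaptive lower bounds for spiked matrices were proved by Simchowitz, El Alaoui and Recht [18], from whom we take the idea of truncating a likelihood ratio, and by Kacham and Woodruff [13]. The new step, valid only for $q\ge3$, shows that the measurements reveal very little about any single factor of the spike.

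Second, we chain about $\mathcal N$ such problems, all in the same variables. As in [5], hidden directions prevent a method from skipping ahead. We recycle their coordinates along a binary tree, much as certificates are merged in [19]. Other low-dimensional constructions, for first-order stationarity, appear in [17,20].

Section 2 states the problem and proves the auxiliary results, including the tensor bound. Section 3 analyzes the finite-difference method, and Section 4 proves the matching lower bound.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the induced norm of a multilinear form. For tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the entrywise inner product and its norm. The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

## 2 Problem Formulation and Auxiliary Results

Fix $q\ge3$. We minimize $f:\mathbb R^n\to\mathbb R$, starting from the origin, under two assumptions.

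**A1** The function $f$ is $q$ times differentiable, and $\|D^qf(y)-D^qf(x)\|\le L\|y-x\|$ for all $x,y$.

**A2** We have $f(0)-\inf f\le\Delta$.

By A1, the polynomial $\Omega_x(s)=\sum_{j=0}^q\frac1{j!}D^jf(x)[s]^j$ satisfies

$$|f(x+s)-\Omega_x(s)|\le\frac{L}{(q+1)!}\|s\|^{q+1}.\tag{3}$$

Fix $\nu\in(0,1]$. We call $x$ an *ϵ-approximate stationary point of order $q$* if (1) holds with

$$r=\nu\epsilon/L.\tag{4}$$

Up to an error of $\epsilon r^q/(q+1)!$, this says that $f$ cannot be decreased by more than $\epsilon r^q$ within distance $r$ of $x$.

A *call of order $p$* at $x$ returns $f(x),Df(x),\dots,D^pf(x)$. A *scalar call* returns one linear combination, chosen by the method, of $f(x)$ and the partial derivatives of $f$ at $x$. A call of order $p$ amounts to at most $(n+1)^p$ scalar calls, and a Hessian-vector product amounts to $n$. A *randomized method* chooses its calls and its output as measurable functions of the previous answers and of an independent seed. It may know all the parameters.

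Our first lemma extends the forward-difference Hessian of [10] to arbitrary orders.

**Lemma 1** *Suppose that A1 holds and $0\le p\le q$. Given $x$ and $r>0$, with $\binom{n+q-p}{q-p}$ calls of order $p$ one can construct a polynomial $\widetilde\Omega_x$ of degree at most $q$ such that*

$$|\widetilde\Omega_x(s)-\Omega_x(s)|\le\frac{L}{(q+1)!}\left(r^{q+1}+\|s\|^{q+1}\right),\quad\forall s\in\mathbb R^n.\tag{5}$$

*Proof* The case $p=q$ is trivial, so let $k=q-p\ge1$. Call the oracle at $x+h\alpha$ for all multi-indices $\alpha$ with $|\alpha|\le k$. Newton's forward-difference formula gives the unique polynomial $G_h$ of degree at most $k$ that interpolates $D^pf(x+\cdot)$ at the points $h\alpha$. Define $\widetilde\Omega_x$ by replacing $D^jf(x)$ in $\Omega_x$ with $B_j=D^{j-p}G_h(0)$, for $p<j\le q$.

Interpolation reproduces the Taylor polynomial of degree $k$ of $D^pf(x+\cdot)$. The Taylor remainder is at most $L(kh)^{k+1}$ at the nodes. Applying the Lagrange formula to this remainder, we get

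$$\|B_j-D^jf(x)\|\le\Gamma Lh^{q+1-j},$$

with a computable $\Gamma\ge1$ that depends only on $n$ and $q$. The choice $h=r/(q\,(q+1)!\,\Gamma)$ yields (5). □

We next recall a theorem of Latała [14, Theorem 1]. Let $A$ be a tensor with modes $0,\dots,k$. For a partition $\mathcal P$ of the modes, let $\|A\|_{\mathcal P}$ be the maximum of $\langle A,\bigotimes_{I\in\mathcal P}X_I\rangle$, where $X_I$ is a tensor in the modes $I$ with $\|X_I\|_F\le1$. For independent standard Gaussian vectors $g_j$ and $a\ge2$,

$$\left(\mathbb E|\langle A,g_0\otimes\cdots\otimes g_k\rangle|^a\right)^{1/a}\le C_k\sum_{\mathcal P}a^{|\mathcal P|/2}\|A\|_{\mathcal P},\tag{6}$$

where $C_k$ depends only on $k$.

**Lemma 2** *Let $1\le k\le q$, and let $\Phi$ be a linear map from $(\mathbb R^m)^{\otimes k}$ to a Euclidean space. For $J\subseteq\{1,\dots,k\}$, put*

$$\beta_J^2=\max_{\|X\|_F=1}\ m^{|J|-k}\sum_e\|\Phi(X\otimes e)\|^2,$$

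*where $X$ is a tensor in the modes $J$ and $e$ runs over the standard basis in the other modes. If $v_1,\dots,v_k$ are independent uniform unit vectors and $a\ge2$, then*

$$\left(\mathbb E\|\Phi(v_1\otimes\cdots\otimes v_k)\|^a\right)^{1/a}\le C\sum_J(a/m)^{|J|/2}\beta_J.\tag{7}$$

*If $\Phi=\langle R,\cdot\rangle$ with $\|R\|_F=1$, the right-hand side is at most $C(a/m)^{k/2}$.*

*Proof* Apply (6) to $\langle g_0,\Phi(g_1\otimes\cdots\otimes g_k)\rangle$. For $j\ge1$, write $g_j=\|g_j\|v_j$. The two factors are independent, and $\mathbb E\|g_j\|^a\ge m^{a/2}$. Integrating over $g_0$, we see that the left-hand side of (6) is at least $c\sqrt a\,m^{k/2}$ times that of (7).

Given $\mathcal P$, let $J$ be the complement of the block containing $0$. Then $|\mathcal P|\le|J|+1$. Merging the blocks inside $J$ can only increase the norm, so $\|A\|_{\mathcal P}\le m^{(k-|J|)/2}\beta_J$. This proves (7). In the scalar case, $\beta_J^2\le m^{|J|-k}$, which gives the last claim. □

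We now consider the random tensor

$$T=\Theta+\frac{G}{\kappa\sqrt m},\qquad\Theta=v_1\otimes\cdots\otimes v_q.\tag{8}$$

Here the $v_j$ are uniform unit vectors in $\mathbb R^m$, the entries of $G$ are standard Gaussian, and all are independent. A *measurement* returns $\langle A,T\rangle$ for a tensor $A$ chosen as a measurable function of the previous answers.

**Theorem 1** *Let $q\ge3$, $\kappa\ge1$ and $\alpha\in(0,1)$. There exist $\eta\in(0,1)$ and $m_0$, depending only on $q,\kappa,\alpha$, with the following property. Suppose that $m\ge m_0$ and that at most $\eta m^q$ measurements are made. Then the orthogonal projector $P$ onto the span of the chosen tensors satisfies*

$$\mathbb P\left(\|P\Theta\|_F\ge\alpha\right)\le1/20.$$

*Proof* Let $\delta\in(0,\alpha^2/2]$ be a constant to be fixed below. Put

$$\eta=\delta^3,\qquad K=\delta m,\qquad\lambda=\kappa\sqrt m,\qquad M=\lfloor\eta m^q\rfloor.$$

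We take $m_0$ so large that $K\ge\max\{2,\log(M+1)\}$. By Gram–Schmidt orthogonalization and padding, we may assume that exactly $M$ orthonormal tensors $A_1,\dots,A_M$ are chosen. The rescaled answers are $Y_t=\lambda\langle A_t,\Theta\rangle+G_t$, where the $G_t=\langle A_t,G\rangle$ are independent standard Gaussians, independent of $v=(v_1,\dots,v_q)$.

*Step 1: truncation.* Modify the experiment by answering $Y_t=\sigma_t+G_t$, where

$$\sigma_t=\begin{cases}\lambda\langle A_t,\Theta\rangle,&\text{if }\lambda^2\sum_{j\le t}\langle A_j,\Theta\rangle^2\le K,\\0,&\text{otherwise.}\end{cases}$$

The two experiments agree until the threshold is exceeded. Hence the event $\|P\Theta\|_F^2>K/\lambda^2=\delta/\kappa^2$ has the same probability in both. From now on we work in the modified experiment, where we will show that

$$\mathbb E\|P\Theta\|_F^2\le C\kappa^2\delta^2.\tag{9}$$

By Markov's inequality, the event above then has probability at most $C\kappa^4\delta$. Choosing $\delta$ small proves the theorem.

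Let $\mathbb P_0$ be the law under which $Y=(Y_1,\dots,Y_M)$ is standard Gaussian and independent of $v$. Since $\sigma_t$ is a function of $(v,Y_{<t})$, the density of $(v,Y)$ relative to $\mathbb P_0$ is $\Lambda=\exp\sum_t(\sigma_tY_t-\sigma_t^2/2)$. From $\sum_t\sigma_t^2\le K$ we get

$$\mathbb E_0\Lambda^2\le e^K\,\mathbb E_0\exp\sum_t(2\sigma_tY_t-2\sigma_t^2)=e^K.$$

For every function $Z$ of $(v,Y)$, the Jensen and Cauchy–Schwarz inequalities therefore give

$$\mathbb EZ^2\le\left(\mathbb E|Z|^K\right)^{2/K}\le e\left(\mathbb E_0|Z|^{2K}\right)^{1/K}.\tag{10}$$

*Step 2: information about one factor.* Let $\mathcal I$ be the relative entropy of the law of $(v_1,Y)$ with respect to its law under $\mathbb P_0$. Given $(v_1,Y_{<t})$, the density of $Y_t$ relative to the standard Gaussian measure $\gamma$ is

$$h(y)=\mathbb E\left[e^{\sigma_ty-\sigma_t^2/2}\mid v_1,Y_{<t}\right].$$

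By Bayes' rule, $(h'/h)(Y_t)=\mathbb E[\sigma_t\mid v_1,Y_{\le t}]$. The Gaussian logarithmic Sobolev inequality [11] states that $\int h\log h\,d\gamma\le\frac12\int(h')^2/h\,d\gamma$. Together with the chain rule for relative entropy, it yields

$$\mathcal I\le\frac12\sum_t\mathbb E\left(\mathbb E[\sigma_t\mid v_1,Y_{\le t}]\right)^2.$$

Let $t^*\in\{0,\dots,M\}$ be the number of measurements before truncation, and define

$$\Theta'=v_2\otimes\cdots\otimes v_q,\qquad R=\mathbb E[\Theta'\mid v_1,Y,t^*].$$

Conditioning on the larger collection $(v_1,Y,t^*)$ can only increase each term of the last sum. Moreover,

$$\mathbb E[\sigma_t\mid v_1,Y,t^*]=\lambda\mathbf 1_{\{t\le t^*\}}\langle A_t,v_1\otimes R\rangle.$$

The tensor $v_1\otimes R$ does not depend on $t$. Thus Bessel's inequality gives $\mathcal I\le\frac12\lambda^2\,\mathbb E\|R\|_F^2$.

Write $R=\|R\|_F\,\widehat R(v_1,Y,t^*)$, where the function $\widehat R$ takes values of unit Frobenius norm. By Jensen's inequality, (10) and the scalar case of Lemma 2,

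$$\begin{aligned}\mathbb E\|R\|_F^2&\le\mathbb E\langle\widehat R(v_1,Y,t^*),\Theta'\rangle^2\\&\le e\Big(\sum_{j=0}^M\mathbb E_0|\langle\widehat R(v_1,Y,j),\Theta'\rangle|^{2K}\Big)^{1/K}\le C(M+1)^{1/K}\delta^{q-1}.\end{aligned}$$

Since $q\ge3$ and $(M+1)^{1/K}\le e$, it follows that

$$\mathcal I\le C\kappa^2\delta^2m.\tag{11}$$

Now let $\Pi=\Pi(Y)$ be an orthogonal projector in $\mathbb R^m$ of rank at most $\delta^2m$. For a standard Gaussian vector $g$ independent of $Y$, Jensen's inequality applied to $\|g\|^2$ gives

$$\mathbb E_0e^{m\|\Pi v_1\|^2/4}\le\mathbb E_0e^{\|\Pi g\|^2/4}\le2^{\delta^2m/2}.$$

The entropy inequality $\mathbb EZ\le\mathcal I+\log\mathbb E_0e^Z$, with $Z=m\|\Pi v_1\|^2/4$, and (11) imply

$$\mathbb E\|\Pi v_1\|^2\le C\kappa^2\delta^2.\tag{12}$$

The same bound holds for every other factor $v_j$.

*Step 3: removing the heavily measured directions.* Define a positive semidefinite matrix $N_1=N_1(Y)$ by

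$$\langle N_1u,u\rangle=m^{1-q}\sum_e\|P(u\otimes e)\|_F^2,$$

where $e$ runs over the standard basis in the modes $2,\dots,q$. Define $N_2,\dots,N_q$ in the same way. Each has trace $Mm^{1-q}\le\delta^3m$. Hence the spectral projector $\Pi_j$ of $N_j$ for the eigenvalues above $\delta$ has rank at most $\delta^2m$.

Put $\Phi=P\circ\bigotimes_j(I-\Pi_j)$. Then

$$\|P\Theta\|_F\le\|\Phi\Theta\|_F+\sum_j\|\Pi_jv_j\|.\tag{13}$$

Composition with an orthogonal projector does not increase the Frobenius norm of a linear map. So, in the notation of Lemma 2,

$$\beta_\emptyset^2\le\delta^3,\qquad\beta_{\{j\}}^2\le\delta,\qquad\beta_J\le1\ \text{ for all }J.$$

Under $\mathbb P_0$, the map $\Phi$ is independent of $v$. Lemma 2 with $a=2\delta m$ and (10) therefore give $\mathbb E\|\Phi\Theta\|_F^2\le C\delta^2$. Combining this with (12) and (13), we obtain (9). □

*Remark 1* The hypothesis $q\ge3$ is used only in (11), and it is essential. For $q=2$ and large $\kappa$, the power method locates $\Theta$ with $\mathcal O(m\log m)$ measurements.

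## 3 Regularization with Finite-Difference Derivatives

The following method rebuilds its whole model at every iteration.

**Algorithm 1. Regularization with Finite-Difference Derivatives**

**Step 0.** Given $L$, $\epsilon$ and $\nu$, define $r$ by (4). Set $x_0=0$ and $t=0$.

**Step 1.** Construct $\widetilde\Omega_{x_t}$ by Lemma 1, and compute a global minimizer $s_t$ of

$$M_t(s)=\widetilde\Omega_{x_t}(s)+\frac{2L}{(q+1)!}\|s\|^{q+1}.$$

**Step 2.** If $f(x_t)-M_t(s_t)\le\epsilon r^q/2$, return $x_t$. Otherwise, set $x_{t+1}=x_t+s_t$, increase $t$ by one, and go to Step 1.

**Theorem 2** *Suppose that A1 and A2 hold, and let $0\le p\le q$. Algorithm 1 returns a point satisfying (1) after at most*

$$\binom{n+q-p}{q-p}\left(1+3\nu^{-q}\mathcal N\right)$$

*calls of order $p$.*

*Proof* Since $q\ge3$ and $Lr\le\epsilon$, we have $Lr^{q+1}/(q+1)!\le\epsilon r^q/24$. By (3) and (5),

$$f(x_t+s_t)\le M_t(s_t)+\epsilon r^q/24.$$

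Each nonterminal iteration therefore decreases $f$ by at least $\epsilon r^q/3$. By A2, there are at most $3\nu^{-q}\mathcal N$ such iterations. At termination, (5) gives, for $\|s\|\le r$,

$$\Omega_{x_t}(s)\ge M_t(s)-\frac{4Lr^{q+1}}{(q+1)!}\ge f(x_t)-\frac23\epsilon r^q.$$

This proves (1). □

## 4 A Matching Lower Bound

The hard function has a scalar variable $\tau$, the *clock*, which runs through a sequence of stages. In stage $i$, descent moves the clock forward if a certain block of variables is aligned with a hidden vector $u_i$, the *key*. Otherwise, descent moves it backward. The oracle discloses $u_i$ to a method that holds $u_{i-1}$ and, in about half of the stages, has also solved an instance of (8). The stages are the nodes of a binary tree. The decrease earned by two sibling keys is transferred to their parent, after which their variables can be reused.

### 4.1 The hard function

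Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, equals one on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. Write $\psi_{[a,b]}(s)=\psi((s-a)/(b-a))$. In any dimension, define

$$\pi(u)=\frac{u}{\sqrt{1+\|u\|^2}},\qquad U(u)=\int_0^{\|u\|}\psi_{[2,3]}(s)\,ds.$$

The derivatives of $\pi$ and $U$ of orders $1,\dots,q+1$ are bounded by $C$. The bound does not depend on the dimension, because differentiation along a line involves only a plane through the origin.

*Stages.* Take a complete binary tree with $N=2^H\ge2$ leaves. Number its $S=2N-1$ nodes in post-order: left subtree, right subtree, root. Node $i$ has height $h_i$, which is zero for leaves, and parent $i^+>i$. Put $\ell_i=(3/2)^{h_i}$, and let $W_i$ be twice the sum of $\ell_j$ over the subtree rooted at $i$. An internal node immediately follows its right child, and summing over heights bounds $W_i$. Thus

$$\ell_i\le\tfrac32\ell_{i-1}\ \ (i\ge2),\qquad W_i\le8\cdot2^{h_i},\qquad W_i=2\ell_i+\sum_{j:\,j^+=i}W_j.\tag{14}$$

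Let $\tau_i=\ell_1+\dots+\ell_i$, with $\tau_0=0$. Define the intervals

$$J_i=[\tau_i-\tfrac14,\tau_i+\tfrac14]\ \ (0\le i\le S),\qquad I_i=[\tau_{i-1}+\tfrac14,\tau_i-\tfrac14]\ \ (1\le i\le S).$$

Put $\chi_i=\psi_{J_i}$ and $\rho_i=\psi_{I_i}$, with the conventions $\rho_0\equiv1$ and $\rho_{S^+}\equiv0$. For $1\le i\le S$, set

$$a_i=\rho_{i-1}-\rho_{i^+},\qquad b_i=\rho_{i-1}-\rho_i,$$

$$\omega_i(\tau)=2\int_{-\infty}^\tau(\chi_{i-1}-\chi_i)+(W_i-2\ell_i)\rho_i(\tau)-W_i\rho_{i^+}(\tau).$$

These definitions give the following properties.

- We have $0\le b_i\le a_i\le1$ and $0\le\omega_i\le W_i$.
- On $J_{i-1}\cup I_i\cup J_i$, we have $a_i=1$.
- On $J_{i-1}$, we have $b_i=1$ and $b_j=0$ for $j\ne i$. Every $\tau$ lies in the supports of at most two of the $b_j$.

We call node $i$ *alive* at $\tau$ if $\tau\in\operatorname{supp}a_i$. The functions $\omega_i$, $b_i$ and (for $i<S$) $b_{i+1}$ vanish where $i$ is not alive.

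*Variables.* For each height we use three blocks of $d$ variables, called *registers*. They are assigned cyclically, from left to right, to the nodes of that height. Let $w_i$ denote the register of node $i$.

Two nodes $i<i'$ with the same register are never alive together. Indeed, $i^+$ precedes the node two places to the right of $i$ at the same height, and that node precedes $i'$. Hence $i^+<i'-1$, and the supports of $a_i$ and $a_{i'}$ are disjoint.

The full variable is $x=(\tau,w,z)$, where $w$ collects the registers and $z=(z_1,\dots,z_q)\in(\mathbb R^m)^q$.

*The function.* Take a unit vector $u_i\in\mathbb R^d$ for each node and a tensor $T_i\in(\mathbb R^m)^{\otimes q}$ for each leaf. With $\xi_j=2\pi(z_j)$, define

$$s_i=\langle u_i,\pi(w_i/\ell_i)\rangle,\qquad y_i=\begin{cases}\langle T_i,\xi_1\otimes\cdots\otimes\xi_q\rangle,&\text{if }i\text{ is a leaf},\\1,&\text{otherwise},\end{cases}$$

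$$k_i=\psi_{[1/4,1/2]}(s_i),\qquad\hat k_i=\psi_{[1/8,1]}(s_i),\qquad g_i=\psi_{[1/4,1/2]}(y_i),\qquad k_0=1.$$

Let $V(\tau)=\int_0^\tau(2\chi_0-1)$. Let $\mathcal U(w,z)$ be the sum of $U(z_1),\dots,U(z_q)$ and of one term $\ell_iU(w_i/\ell_i)$ for each register in use. For $\mu\in(0,1]$, define

$$F(x)=V(\tau)+\mathcal U(w,z)-\sum_{i=1}^S\omega_ik_i-\mu\sum_{i=1}^S\ell_i\Big[a_i\hat k_i+b_iy_i+b_ik_{i-1}g_i(1+s_i)\Big].\tag{15}$$

**Lemma 3** *There exists $L_0\ge1$, depending only on $q$, with the following property. If $\|T_i\|\le2$ for all leaves, then*

$$\|D^jF(x)\|\le L_0\quad(2\le j\le q+1)\ \text{ for all }x,\qquad F(0)-\inf F\le CN.$$

*Proof* The terms with index $i$ vanish near $x$ unless $i$ is alive, and at most three nodes of each height are alive. For $0\le j\le q+1$, the $j$-th derivatives of

$$a_i,\ b_i,\ s_i,\ k_i,\ \hat k_i,\ k_{i-1},\ y_i,\ g_i$$

are bounded by $C\ell_i^{-j}$. Here we use (14) and the fact that $y_i$ is constant unless $\ell_i=1$. Also,

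$$|\omega_i^{(j)}(\tau)|\le CW_i\ell_i^{-j}+C\,\mathbf 1_{J_{i-1}\cup I_i\cup J_i}(\tau),$$

and the indicator is nonzero for at most two indices $i$. Since $W_i\ell_i^{-2}\le8(8/9)^{h_i}$, the product rule gives, for $j\ge2$,

$$\|D^jF(x)\|\le C+C\sum_{h\ge0}\left[(2/3)^h+(8/9)^h\right].$$

Finally, $V\ge-1/4$ and $\mathcal U\ge0$, and both vanish at the origin. The two sums in (15) are bounded in absolute value by $C\sum_{h\le H}2^h\le CN$. □

The next lemma shows that, without noise, descent of order $q$ is available until the last key has been found.

**Lemma 4** *There exist $\mu,c_0\in(0,1]$, depending only on $q$, with the following property. Suppose that each $T_i$ is a tensor product of unit vectors. If $s_S<1/8$ at $x$, then*

$$\min_{\|x'-x\|\le r}F(x')\le F(x)-c_0r^q,\quad\forall r\in(0,c_0].$$

*Proof* We fix $\mu$ in Step 2, then a sufficiently small $\beta\in(0,1/5)$, and finally $c_0$. If $\|\nabla F(x)\|\ge\beta$ or $\lambda_{min}(\nabla^2F(x))\le-\beta$, Lemma 3 and Taylor's theorem give a decrease of $\beta r^2/4$ for all small $r$. We may therefore assume that

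$$\|\nabla F(x)\|<\beta,\qquad\lambda_{min}(\nabla^2F(x))>-\beta.\tag{16}$$

*Step 1: the registers.* Let $i$ be alive, and put $\bar w=w_i/\ell_i$. As a function of this register alone, $F$ equals $\ell_i[U(\bar w)-\Lambda_i(s_i)]$ plus a constant. Every term of $\Lambda_i$ is nondecreasing, so

$$\Lambda_i'(s_i)\ge\mu\left[a_i\psi_{[1/8,1]}'(s_i)+b_ik_{i-1}g_i\right]\ge0.\tag{17}$$

Suppose that $s_i\le1/2$, and write $R=\sqrt{1+\|\bar w\|^2}$. Since $\nabla_{\bar w}s_i=(u_i-s_i\pi(\bar w))/R$, we have

$$\langle\nabla_{\bar w}s_i,2u_i-\bar w\rangle=\frac{2(1-s_i^2)-s_i/R}{R}\ge\frac{1-s_i^2}{R}\ge R^{-3}.$$

Taking the inner product of $-\nabla_{w_i}F$ with $2u_i-\bar w$ and using (16), we get

$$\beta(\|\bar w\|+2)\ge\psi_{[2,3]}(\|\bar w\|)(\|\bar w\|-2)+\Lambda_i'(s_i)R^{-3}.$$

This forces $\|\bar w\|<3$, and then $\Lambda_i'(s_i)\le160\beta$. For small $\beta$, comparison with (17) shows that

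$$a_i=1\ \Longrightarrow\ k_i\in\{0,1\},\qquad\quad b_ik_{i-1}g_i=1\ \Longrightarrow\ k_i=1.\tag{18}$$

*Step 2: the clock.* On $I_i$, the last sum in (15) depends on $\tau$ only through $\rho_i$. This function occurs only in the terms of $i$, of $i+1$ and of the children of $i$. By (14), these terms contribute at most $C\mu$ to $|\partial_\tau F|$. We fix $\mu$ so that $C\mu\le1/2$. The other terms of $F$ contribute

$$1-2k_i+\rho_i'(\tau)\sum_{j:\,j^+=i}W_j(k_j-k_i).$$

This is at least $1$ if $k_i=0$ and at most $-1$ if $k_i=1$. By (16) and (18), $\tau$ lies in no $I_i$. To the left of $J_0$ and to the right of $J_S$, we have $|\partial_\tau F|=1$.

Hence $\tau\in J_{i-1}$ for some $1\le i\le S+1$. With the convention $k_{S+1}=0$,

$$\partial_\tau F=(1-\chi_{i-1})(1-2k_{i-1})+\chi_{i-1}(1-2k_i),$$

and $k_{i-1},k_i\in\{0,1\}$ by (18). If $k_{i-1}=k_i$, then $|\partial_\tau F|=1$. If $(k_{i-1},k_i)=(0,1)$, then

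$$\partial_\tau F=1-2\chi_{i-1},\qquad\partial_\tau^2F=-2\chi_{i-1}'.$$

For small $\beta$ this also contradicts (16), because $\chi_{i-1}'\ge c$ wherever $\chi_{i-1}\in[1/4,3/4]$.

Thus $k_{i-1}=1$ and $k_i=0$. Since $k_S=0$ by hypothesis, we have $i\le S$. Now (18) gives $g_i<1$. Therefore $i$ is a leaf and $y_i<1/2$.

*Step 3: descent of order $q$.* As a function of $z$ alone, $F$ equals

$$\sum_jU(z_j)-\mu\left[y_i+(1+s_i)\psi_{[1/4,1/2]}(y_i)\right]\tag{19}$$

plus a constant. Since $\|D\pi(u)\|\le1/\|u\|$, we have $\|\nabla_{z_j}F\|\ge1-C/\|z_j\|$ whenever $\|z_j\|\ge3$. So (16) implies $\|z_j\|\le C$ for all $j$.

Write $T_i=v_1\otimes\cdots\otimes v_q$ and $t_j=\langle v_j,\xi_j\rangle$, so that $y_i=\prod_jt_j$. For $\alpha\in(0,1)$ and signs $\varsigma_j$, consider

$$\xi_j'=(1-\alpha)\xi_j+\alpha\varsigma_jv_j,\qquad z_j'=\pi^{-1}(\xi_j'/2).$$

Since $\|\xi_j'\|\le\max\{\|\xi_j\|,1\}$, we have $U(z_j')\le U(z_j)$ and $\|z_j'-z_j\|\le C\alpha$.

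If $y_i\le0$, average the new value of $y_i$ over all sign vectors with $\prod_j\varsigma_j=1$. The result is $(1-\alpha)^qy_i+\alpha^q$. Hence some choice of signs increases $y_i$ by at least $\alpha^q$.

If $0<y_i<1/2$, take $\varsigma_j=\operatorname{sign}t_j$ and move only the blocks with $|t_j|<1$. Every factor keeps its sign, and its new absolute value is at least $\max\{|t_j|,\alpha\}$. Some factor has $|t_j|\le2^{-1/q}$, and its absolute value grows by at least $(1-2^{-1/q})\alpha$. Hence $y_i$ increases by at least $(1-2^{-1/q})\alpha^q$.

In both cases, (19) decreases by at least $c\alpha^q$. Taking $\alpha=r/C$, with $C$ large enough, completes the proof. □

### 4.2 The complexity bound

**Theorem 3** *Let $q\ge3$ and $\nu\in(0,1]$. There exist $c_*,C_*>0$, depending only on $q$ and $\nu$, with the following property. Suppose that*

$$\mathcal N\ge C_*,\qquad n\ge C_*\log^2\mathcal N.\tag{20}$$

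*For every randomized method that makes at most $c_*n^q\mathcal N$ scalar calls, there exists $f\in C^\infty(\mathbb R^n)$ satisfying A1 and A2 on which the output satisfies (1), with the radius (4), with probability less than $1/5$. Moreover, for all $x$,*

$$\|D^jf(x)\|\le CL(\epsilon/L)^{q+1-j},\quad2\le j\le q+1,\tag{21}$$

*where $C$ depends only on $q$.*

*Proof* *Step 1: noise and scaling.* Fix $\mu$ and $c_0$ by Lemma 4. Put $\epsilon_0=c_0/4$ and $r_0=\nu\epsilon_0/L_0$. Draw the keys uniformly and the tensors $T_i$ from (8), with spikes $\Theta_i$, all independently.

Call $F$ *admissible* if $\|T_i-\Theta_i\|\le\zeta$ for every leaf. In that case, replacing each $T_i$ by $\Theta_i$ changes $F$ by at most $C\zeta$ at every point. We fix $\zeta\in(0,2^{-q-3}]$ so that $C\zeta\le\epsilon_0r_0^q/2$.

By Lemma 4, an admissible $F$ can be decreased by $3\epsilon_0r_0^q$ within distance $r_0$ of any point with $s_S<1/8$. Its Taylor error on that ball is at most $\epsilon_0r_0^q$. Consequently,

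$$\phi_F(x,r_0)\le\epsilon_0r_0^q\quad\Longrightarrow\quad s_S\ge1/8.\tag{22}$$

The unit sphere of $\mathbb R^m$ has a $1/(2q)$-net with at most $(1+4q)^m$ points, and $\|G\|$ is at most twice the maximum of $|G|$ over $q$-tuples from this net. A union bound gives $\mathbb P(\|G\|>C_1\sqrt m)\le e^{-m}$, with $C_1\ge1$ depending only on $q$. We take $\kappa=C_1/\zeta$. Then $F$ is admissible with probability at least $1-Ne^{-m}$.

Define

$$f(x)=AF(x/B),\qquad B=\frac{L_0\epsilon}{L\epsilon_0},\qquad A=\frac{LB^{q+1}}{L_0}.$$

Then $r=Br_0$ and $\epsilon r^q=A\epsilon_0r_0^q$. Thus (1) holds for $f$ at $Bx$ exactly when the left-hand side of (22) holds. For admissible $F$, Lemma 3 gives A1, (21) and $f(0)-\inf f\le C_2N\epsilon^{q+1}/L^q$, with $C_2\ge1$ depending only on $q$. Taking $N$ to be the largest power of two not exceeding $\mathcal N/C_2$ ensures A2.

Let $\eta$ and $m_0$ be given by Theorem 1 with $\alpha=2^{-q-3}$. Set

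$$m=\Big\lfloor\frac n{2q}\Big\rfloor,\qquad d=\Big\lfloor\frac{n/2-1}{3(H+1)}\Big\rfloor,\qquad Q_0=\frac{\eta m^q}2,\qquad Q=\frac{NQ_0}4.$$

The construction uses at most $n$ coordinates, and $F$ ignores any others. Under (20) with $C_*$ large, we have $\log N\le\sqrt{n/C_*}$ and $d\ge c\sqrt{C_*n}$. Enlarging $C_*$ if necessary, we obtain

$$N\ge2,\qquad m\ge m_0,\qquad Ne^{-m}\le\frac1{20},\qquad SQe^{-d/128}\le\frac1{20}.\tag{23}$$

We regard the method as acting on $F$, and count its output as one more call. For small $c_*$, it makes at most $Q$ calls. Fix its seed.

*Step 2: no stage can be skipped.* We say that a call

- *hits* $i$ if $s_i\ge1/8$;
- *visits* $i$ if $\tau\in\operatorname{supp}b_i$;
- *opens* $i$ if it visits $i$, has $y_i\ge1/4$, and either $i=1$ or it hits $i-1$.

Near a call that does not open $i$, the product $b_ik_{i-1}g_i$ vanishes. Near a call that does not hit $i$, both $k_i$ and $\hat k_i$ vanish.

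Let $F^{(i)}$ be obtained from (15) by replacing $k_i$, $\hat k_i$ and $1+s_i$ with zero. The runs on $F$ and on $F^{(i)}$ make the same calls up to and including the first one that hits or opens $i$. The run on $F^{(i)}$ is independent of $u_i$. For a fixed vector $\xi$ with $\|\xi\|\le1$, the spherical cap bound [3, Lemma 2.2] gives $\mathbb P(\langle u_i,\xi\rangle\ge1/8)\le e^{-d/128}$. Hence

$$\mathbb P(i\text{ is hit but never opened})\le Qe^{-d/128}.$$

By (23), outside an event of probability at most $1/20$, every node that is hit is also opened. Opening $i>1$ includes hitting $i-1$. So, outside this event, if $S$ is hit then all nodes are opened.

*Step 3: most leaves are expensive.* For a leaf $i$, let $\mathcal E_i$ be the event that $\|T_i-\Theta_i\|\le\zeta$ and that one of the first $\lfloor Q_0\rfloor$ visits to $i$ opens it. Condition on all keys and all other tensors. We simulate the method by measurements of $T_i$.

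Calls that do not visit $i$ need no measurement. At a visit, we first measure $y_i$, and stop if the call opens $i$. Otherwise, near that point, $F$ is the sum of a known function and $-\mu b_iy_i$. The latter is linear in $T_i$, so one further measurement supplies the answer. We also stop after $\lfloor Q_0\rfloor$ visits. The simulation thus uses at most $\eta m^q$ measurements.

On $\mathcal E_i$, one measured tensor $X=\xi_1\otimes\cdots\otimes\xi_q$ satisfies

$$\|X\|_F\le2^q,\qquad\langle\Theta_i,X\rangle\ge\tfrac14-2^q\zeta\ge\tfrac18.$$

Hence $\|P\Theta_i\|_F\ge2^{-q-3}$, and Theorem 1 gives $\mathbb P(\mathcal E_i)\le1/20$. By Markov's inequality, the probability that at least $N/2$ of these events occur is at most $1/10$.

Suppose that $F$ is admissible, all leaves are opened, and fewer than $N/2$ of the events $\mathcal E_i$ occur. Then there are more than $NQ_0/2=2Q$ visits. This is impossible, because each call visits at most two nodes.

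In view of (22), the probability that $F$ is admissible and the method succeeds is therefore at most $3/20$. This remains true after averaging over the seed. Since $F$ is admissible with probability at least $19/20$, some admissible $F$ has success probability at most $3/19<1/5$. □

Since a call of order $p$ amounts to at most $(n+1)^p$ scalar calls, Theorems 2 and 3 give (2).

**Corollary 1** *Let $q\ge3$, $0\le p\le q$ and $\nu\in(0,1]$, and suppose that (20) holds. Consider randomized methods that find an ϵ-approximate stationary point of order $q$, with probability at least $1/2$, for every $f$ satisfying A1 and A2. The least worst-case number of calls of order $p$ among them is*

$$\Theta\left(n^{q-p}\Delta L^q\epsilon^{-(q+1)}\right),$$

*with constants depending only on $q$ and $\nu$. Algorithm 1 attains this order.*

*Remark 2* By (21), the lower bound persists for small ϵ if fixed positive Lipschitz constants are also imposed on the derivatives of orders $1,\dots,q-1$. Under such assumptions, the dependence of the gradient complexity on $n$ jumps from polylogarithmic at order two [12] to quadratic at order three.

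For $q=3$, the lower bound also applies to a formulation that involves no radius.

**Corollary 2** *Let $q=3$. For every $\gamma>0$ there exists $\gamma'>0$ such that Theorem 3, with $c_*$ and $C_*$ depending only on $\gamma$, holds with (1) replaced by the conditions*

$$\|\nabla f(x)\|\le\gamma'\epsilon^3/L^2,\qquad\lambda_{min}(\nabla^2f(x))\ge-\gamma'\epsilon^2/L,$$

$$|D^3f(x)[u]^3|\le\epsilon\quad\text{for all unit }u\text{ with }\langle\nabla^2f(x)u,u\rangle\le\gamma\epsilon^2/L.$$

*Proof* By (21), the hard functions satisfy $\|D^3f\|\le C\epsilon$, with $C$ independent of $\nu$. Take $\nu=\min\{1,3\gamma/C\}$ and $\gamma'=\nu^2/3$. It suffices to show that the three conditions imply (1) for these functions.

Let $s=tu$ with $\|u\|=1$ and $0\le t\le r$. The linear term of $\Omega_x(s)$ is at least $-\epsilon r^3/3$. If $\langle\nabla^2f(x)u,u\rangle>\gamma\epsilon^2/L$, the quadratic and cubic terms have a nonnegative sum. Otherwise, their sum is at least $-\epsilon r^3/3$. Hence (1) holds. □

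## 5 Conclusion

We determined, up to constants, the oracle complexity of approximate stationarity of every fixed order $q\ge3$ under a Lipschitz $q$-th derivative. The result holds for a radius that is a fixed fraction $\nu$ of $\epsilon/L$, in the range (20). In this setting, rebuilding all missing derivatives by forward differences at each iteration is optimal. Randomization, reuse of old derivatives and derivative-vector products can reduce the number of scalar evaluations by at most a constant factor.

Algorithm 1 uses the constant $L$ and minimizes polynomials globally, so our results concern oracle calls rather than running time. We have not determined the sharp dependence on $\nu$. In particular, the lower bound does not rule out cheaper guarantees whose tolerances lose powers of $n$, such as those of [2]. That trade-off remains open, as does the complexity for fixed $n$ as $\epsilon\to0$.
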